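# The information retained by quasi-Bayesian neighborhood selection in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is about the statistical cost of fitting a Gaussian graphical model one column at a time. The quasi-posterior distribution of Atchadé (2015) is sampled by $p$ separate chains, whose output is then symmetrized by averaging. We ask what fraction of the Fisher information the best way of combining the chains can guarantee, and we compute this fraction for every graph. It is zero if the graph has an induced path on four nodes. Otherwise it is the reciprocal of an explicit integer, which is the clique number when the diagonal of the precision matrix is known. Over matrices with condition number at most $\kappa$, the sharp guarantee valid for all graphs is $4\kappa/(1+\kappa)^2$. For graphs without short cycles, we also count exactly the directions in which information is lost at a typical matrix.

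## 1. Introduction

We study the estimation of a sparse precision matrix $\vartheta$ from $n$ Gaussian observations in $\mathbb R^p$. Atchadé (2015) made Bayesian computation for this problem scalable by dropping the symmetry of $\vartheta$, as in the neighborhood selection of Meinshausen and Bühlmann (2006). His quasi-posterior distribution is a product over columns, and each factor is sampled by its own chain. Every edge is then estimated twice, and the two estimates are averaged.

Averaging is only one possibility. The disagreement between two chains is pure noise, and it is correlated with the errors elsewhere in the matrix. A better rule could use it to reduce those errors. *Can the chains be combined so as to recover the accuracy of the exact posterior? If not, how much is lost?*

Earlier work concerns particular estimators. Besag (1977) computed the efficiency of pseudo-likelihood for some Gaussian lattice fields. Full efficiency is known for composite likelihood in closed exponential families, such as the saturated Gaussian model (Mardia et al., 2009), and for score matching when the precision matrices span a Jordan algebra (Forbes and Lauritzen, 2015). Koehler et al. (2023) bound the loss of such estimators through functional inequalities. Closest to our question are Wiesel and Hero (2012) and Liu and Ihler (2012), who study several ways of merging nodewise fits. The latter derive asymptotic variances and optimize the weights in some classes of rules. To our knowledge, the best possible guarantee has not been determined as a function of the graph.

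A separate literature studies the Gaussian limits of quasi-posteriors (Atchadé and Bhattacharyya, 2018; Miller, 2021) and recalibrates them (Stoehr and Friel, 2015; Arena and Marsman, 2026). These corrections return to the data, as does the debiased estimator of Janková and van de Geer (2017). Our question is what the output of the chains contains.

We show that the guaranteed fraction of information always belongs to $\{1,\frac12,\frac13,\dots\}\cup\{0\}$, and we read its value off the induced subgraphs (Theorem 5). When the diagonal is estimated, the fraction is one exactly for the graphs with no induced path or cycle on four nodes. Theorem 6 gives the sharp dependence on the condition number. Theorem 8 treats a fixed matrix. For example, a path loses nothing, whereas closing it into a cycle of length at least five typically loses exactly one direction. In all limits the graph is fixed and $n\to\infty$.

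Section 2 defines the efficiency of a product-form quasi-posterior. Section 3 states the results for Gaussian models, and Section 4 works out some examples. Section 5 contains closing comments, and the proofs are in Section 6.

## 2. Information in a product-form quasi-posterior

Let $\{f_\omega\}$ be a regular family of Markov random fields indexed by a symmetric matrix $\omega$. Suppose that the conditional law of $Y_j$ given $Y_{-j}$ depends only on the column $\omega_{\cdot j}$. We fix $\omega$ and work in $L^2(f_\omega)$.

Let $T$ be the span of the scores of the joint model. Let $V_j$ be the span of the scores of the $j$-th conditional model, let $P_j$ be the orthogonal projection on $V_j$, and set $V=V_1+\dots+V_p$. If $h\in T$ is the score in the direction $B$, then

$$P_jh\ \text{ is the $j$-th conditional score in the direction } B_{\cdot j}.\tag{1}$$

Indeed, the two scores differ by a function of $Y_{-j}$, which is orthogonal to $V_j$.

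Set $A=\sum_jP_j$ and $Q_N=NA(I+NA)^{-1}$. As $N\to\infty$, $Q_N$ increases to the projection $Q_\infty=P_V$. For $1\le N\le\infty$ we define

$$e_N(\omega)=\min_{h\in T,\ h\ne0}\frac{\langle h,Q_Nh\rangle}{\|h\|^2}.\tag{2}$$

Theorem 3 identifies this number, in the Gaussian case, as the fraction of Fisher information that $N$ draws retain in the least favorable direction.

**Example 1** (The exact posterior). A single chain based on the full likelihood corresponds to $A=P_T$. Then $e_N=N/(N+1)$, whatever the model.

**Example 2** (A path on four nodes). Consider a centered Gaussian or Ising model on the path $1-2-3-4$, at a point where $\omega_{23}=0$. Suppose that the variables have unit variance, and that the independent pairs $(Y_1,Y_2)$ and $(Y_3,Y_4)$ both have correlation $r$. Up to sign, the score of $\omega_{23}$ is $h=Y_2Y_3$, and its conditional scores are

$$v_1=(Y_2-rY_1)Y_3,\qquad v_2=Y_2(Y_3-rY_4).$$

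Each of the other conditional scores depends on one pair only, so it is orthogonal to $h,v_1,v_2$. With $t=1-r^2$ we have $\|h\|=1$, $\langle h,v_i\rangle=\|v_i\|^2=t$ and $\langle v_1,v_2\rangle=t^2$. Hence

$$e_\infty(\omega)\le\|P_Vh\|^2=\frac{2t}{1+t}.\tag{3}$$

## 3. Gaussian graphical models

Let $G$ be a graph on $\{1,\dots,p\}$ with at least one edge. Let $\mathcal M^+(G)$ be the cone of positive definite matrices that vanish at distinct nonadjacent nodes. A matrix in this cone *has graph $G$* if its entries on all edges are nonzero. We treat two versions of the model.

- **Version K.** The diagonal of $\vartheta$ is known, as in Atchadé (2015).
- **Version U.** The diagonal is unknown and is sampled with the other entries.

We write $\mathcal E$ for the set of free positions $(j,k)$. It consists of the edges in both orders and, in version U, the diagonal.

Given data $x\in\mathbb R^{n\times p}$, let $x^{(j)}$ be $x$ without its $j$-th column. The quasi-posterior is $\check\Pi_n=\prod_j\check\Pi_{n,j}$, where

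$$\check\Pi_{n,j}(d\theta,d\sigma^2\mid x)\propto\sigma^{-n}\exp\Big(-\frac{\|x_{\cdot j}-x^{(j)}\theta\|_2^2}{2\sigma^2}\Big)\Pi_j(d\theta,d\sigma^2).$$

In version K, $\sigma^2$ is fixed at $1/\vartheta_{jj}$. We record a draw as the matrix whose $j$-th column has $1/\sigma^2$ on the diagonal and $-\theta/\sigma^2$ elsewhere.

### 3.1. Data and prior distribution

**H1.** The rows $y^{(i)}$ of $x$ are i.i.d. $\mathbf N(0,\vartheta^{-1})$, where $\vartheta$ has graph $G$ and does not depend on $n$.

**H2.** Each prior $\Pi_j$ is fixed and gives positive mass to every support of $\theta$. Given the support, the free parameters have a bounded, continuous and positive density.

H2 covers discrete-continuous mixture priors with Laplace or elastic net slabs. The chains are not told the graph.

### 3.2. Monte Carlo output and symmetrization rules

Let $\bar\vartheta_N$ be the average of $N$ independent draws from $\check\Pi_n$. Let $\bar\vartheta_\infty$ be the matrix of conditional maximum likelihood fits on the true neighborhoods. This is the asymptotic center of $\check\Pi_n$, and it represents the average of an unlimited run.

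A *symmetrization rule* is a continuously differentiable map $\Psi$, with values in the model, that fixes every matrix of the model. It is defined on a neighborhood of the model among the possibly nonsymmetric matrices with free positions $\mathcal E$. The averaging rule is $\Psi(M)=(M+M')/2$.

The *efficiency* of an estimator is the largest $e$ such that its asymptotic covariance is at most $1/e$ times the Cramér–Rao bound of the model on $G$.

**Theorem 3.** *Assume H1 and H2, in either version.*

1. *Let $O_n$ be the collection of $N$ independent draws, with $N<\infty$ fixed. For every $h\in T$,*
$$\operatorname{Var}\Big(\mathbb E\Big[n^{-1/2}\sum_{i=1}^nh(y^{(i)})\,\Big|\,O_n\Big]\Big)\longrightarrow\langle h,Q_Nh\rangle .$$
2. *For every rule $\Psi$ and every $N\le\infty$, the efficiency of $\Psi(\bar\vartheta_N)$ is at most $e_N(\vartheta)$. For each finite $N$ there is a single rule $\Psi_N$ that attains this bound at all $\vartheta$ with graph $G$. The efficiency of $\Psi_N(\bar\vartheta_\infty)$ is at least $e_N(\vartheta)$.*

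*Proof.* See Section 6.1. ∎

**Remark 4.** The conditional expectation of the score is the score of the output. Part 1 therefore measures all the Fisher information in $N$ draws, however they are used. Part 2 allows an unlimited run, but uses its average smoothly. Some restriction of this kind is needed. An unlimited run also reveals the curvature of each factor, which amounts to reading entries of $x'x$.

### 3.3. Worst-case efficiency

Rescaling the variables does not change $e_N$, so we may assume that $\vartheta$ has unit diagonal. For $\kappa>1$, let $\mathcal K(G,\kappa)$ be the set of such matrices with graph $G$ and condition number at most $\kappa$. We set

$$e(G,\kappa)=\lim_{N\to\infty}\ \inf_{\vartheta\in\mathcal K(G,\kappa)}e_N(\vartheta),\qquad e(G)=\inf_{\kappa>1}e(G,\kappa).$$

Equivalently, $e(G,\kappa)$ is the supremum, over all rules, of the efficiency that $\Psi(\bar\vartheta_\infty)$ guarantees on $\mathcal K(G,\kappa)$. This is shown in Lemma 11.

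Write $P_4$ for the path on four nodes. Write $K_{m\times2}$ for the complete graph on $2m$ nodes with a perfect matching removed. Thus $K_{2\times2}$ is the four-cycle and $K_{3\times2}$ is the octahedron. Define

$$\nu(G)=\begin{cases}\text{the size of a largest clique of }G&\text{in version K},\\ \text{the largest }m\ge0\text{ such that }G\text{ has an induced }K_{m\times2}&\text{in version U}.\end{cases}$$

**Theorem 5.** *In both versions, and for every graph $G$,*

$$e(G)=\begin{cases}0&\text{if }G\text{ has an induced }P_4,\\[1mm] \dfrac1{\max(1,\nu(G))}&\text{otherwise}.\end{cases}$$

*Proof.* See Section 6.2. ∎

The next result gives the guarantee for well-conditioned matrices. Put $\varphi(\kappa)=4\kappa/(1+\kappa)^2$.

**Theorem 6.** *In both versions, for every $G$ and every $\vartheta\in\mathcal K(G,\kappa)$,*

$$\frac1{e_N(\vartheta)}\le\frac1{\varphi(\kappa)}+\frac\kappa N .$$

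*Moreover $\inf_Ge(G,\kappa)=\varphi(\kappa)$. Every graph with an induced $P_4$ satisfies*

$$\varphi(\kappa)\le e(G,\kappa)\le\frac{2\varphi(\kappa)}{1+\varphi(\kappa)}.$$

*Proof.* See Section 6.3. ∎

**Remark 7.** In version U, $e(G)=1$ exactly when $G$ has no induced $P_4$ or four-cycle. These are the homogeneous graphs, known from the theory of Wishart distributions and of group actions on $\mathcal M^+(G)$ (Letac and Massam, 2007; Draisma et al., 2013).

At the other end, a connected graph with maximum degree $s$ and more than $2s$ nodes has an induced $P_4$, by the decomposition recalled in Section 6.2. For every such graph, Theorem 6 determines $e(G,\kappa)$ within a factor of two.

### 3.4. Efficiency at a fixed matrix

The function $e_\infty$ can be discontinuous, so the worst case does not describe every matrix. Define

$$\mathsf d(\vartheta)=\dim T-\dim(T\cap V).$$

This is the number of directions in which information is lost. It vanishes exactly when $e_\infty(\vartheta)=1$. Below, "almost every" refers to Lebesgue measure on $\mathcal M^+(G)$.

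**Theorem 8.** *Let $\vartheta$ have graph $G$. In version K, we always have $\mathsf d(\vartheta)\ge1$. In version U, the following hold.*

1. *If $G$ has no induced $P_4$, then $\mathsf d(\vartheta)=0$ for almost every $\vartheta$.*
2. *If $G$ is a band graph, whose edges are the pairs with $1\le|j-k|\le q$, then $\mathsf d(\vartheta)=0$.*
3. *Let $G$ be connected, with no cycle of length three or four. Let $c=|E(G)|-p+1$ be its number of independent cycles, and $b$ its number of nodes of degree at least three. Then*
$$\mathsf d(\vartheta)\ge c+\max(b-1,0),$$
*with equality for almost every $\vartheta$.*

*Proof.* See Section 6.4. ∎

**Remark 9.** Suppose in part 3 that all degrees are at least three. The proof shows that $T\cap V$ is then spanned by the scores $Y_j(\vartheta Y)_j-1$ for rescaling the variables. A partial correlation is invariant under rescaling, so its efficient influence function is orthogonal to these scores and cannot lie in $V$. The influence functions of $\Psi(\bar\vartheta_\infty)$ do lie in $V$. Hence no rule estimates the partial correlation of any edge efficiently, at any matrix with graph $G$.

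## 4. Examples

Table 1 lists some exact values given by Theorems 5 and 8.

| Graph | $e(G)$, version K | $e(G)$, version U | Typical $\mathsf d$, version U |
|---|---|---|---|
| Complete graph | $1/p$ | $1$ | $0$ |
| Star | $1/2$ | $1$ | $0$ |
| Complete bipartite, both sides of size $\ge2$ | $1/2$ | $1/2$ | $0$ |
| Octahedron | $1/3$ | $1/3$ | $0$ |
| Path, $p\ge4$ | $0$ | $0$ | $0$ |
| Cycle, $p\ge5$ | $0$ | $0$ | $1$ |
| Tree with $b\ge2$ branching nodes | $0$ | $0$ | $b-1$ |
| Petersen graph | $0$ | $0$ | $15$ |

*Table 1. Guaranteed fraction of information, and number of directions with a loss.*

The path shows how the two notions differ. At each fixed matrix with nonzero edges, enough draws recover nearly all the information. But no number of draws and no smooth rule does so uniformly. The obstacle is a weak edge between two strong ones, as in Example 2.

The star shows that averaging can be far from the best rule. Suppose that $G$ has an induced path $1-2-3$. Take unit diagonal, $\vartheta_{23}=r$, and all other edges equal to zero. Regression 1 estimates $\vartheta_{12}$ with asymptotic variance $1-r^2$, and regression 2 with variance $1$. Their average has asymptotic standard deviation at least $(1-\sqrt{1-r^2})/2$, so its efficiency tends to zero as $r\to1$. By continuity, the same happens along matrices with graph $G$. Averaging thus has worst-case efficiency zero unless $G$ is a disjoint union of cliques.

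## 5. Some concluding remarks

We have determined, for every graph, the accuracy that can be guaranteed by combining the chains of quasi-Bayesian neighborhood selection. On large sparse connected graphs, the worst-case inflation of the variance has the order of the condition number. A return to the data is thus most useful when the precision matrix is ill conditioned.

Three problems are left open. We have not proved Theorem 3 with $p$ growing. We do not have a formula for the typical value of $\mathsf d$ on every graph. Its vanishing cannot be characterized by forbidden induced subgraphs, since Section 6.4 shows that it vanishes on the join of any graph with an edgeless graph of the same size. Finally, Example 2 applies to Ising models, but our proof of the bound $1/\nu(G)$ is specific to the Gaussian case.

## 6. Proofs of Theorems 3, 5, 6 and 8

We begin with some algebra that is valid for every $\vartheta\in\mathcal M^+(G)$, including matrices with zero entries on edges. Put $\Sigma=\vartheta^{-1}$. Let $\mathcal H$ be the space of centered quadratic forms $h_B=Y'BY-\operatorname{tr}(B\Sigma)$, with $B$ symmetric. Its inner product is

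$$\langle h_B,h_D\rangle=2\operatorname{tr}(B\Sigma D\Sigma).$$

The joint score in the direction $B$ is $-h_B/2$. The $j$-th conditional log-density is $\frac12\log\vartheta_{jj}-(\vartheta Y)_j^2/(2\vartheta_{jj})$, up to a constant. Its derivative in the column direction $u$ is

$$\ell_j(u)=-\frac{(\vartheta Y)_j\,\tilde u'Y-\tilde u_j}{\vartheta_{jj}},\qquad \tilde u=u-\frac{u_j}{2\vartheta_{jj}}\vartheta_{\cdot j}.$$

The map $u\mapsto\tilde u$ is a bijection on the free coordinates of column $j$. Therefore $\ell_j$ is injective, and

$$T=\operatorname{span}\{Y_jY_k-\Sigma_{jk}:(j,k)\in\mathcal E\},\qquad V_j=\operatorname{span}\{(\vartheta Y)_jY_k-\delta_{jk}:(j,k)\in\mathcal E\}.\tag{4}$$

These spaces have constant dimension and vary smoothly with $\vartheta$. In particular, $e_N$ is continuous on $\mathcal M^+(G)$ when $N<\infty$.

Define $P:\mathcal H\to\bigoplus_jV_j$ by $Ph=(P_jh)_j$, and set $\Gamma_N=PP^*+N^{-1}I$. Then $A=P^*P$, and $Q_N=P^*\Gamma_N^{-1}P$ for finite $N$. For $v=(v_j)\in\bigoplus_jV_j$, the Cauchy–Schwarz inequality gives

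$$\langle Ph,v\rangle^2\le\langle h,Q_Nh\rangle\,\langle v,\Gamma_Nv\rangle,\qquad \langle v,\Gamma_Nv\rangle=\Big\|\sum_jv_j\Big\|^2+\frac1N\sum_j\|v_j\|^2.\tag{5}$$

This extends to $N=\infty$ by taking limits.

Our main tool is a dual description of $e_\infty$. Equip the symmetric matrices with the inner product $[W,D]=\operatorname{tr}(\vartheta W\vartheta D)$ and its norm $|\cdot|$. Let $\pi$ be the orthogonal projection on the matrices that vanish on $\mathcal E$. Call a symmetric matrix $W$ *hidden* if $\vartheta W$ vanishes on $\mathcal E$.

**Lemma 10.** *The number $e_\infty(\vartheta)$ is the largest $e\le1$ such that $|\pi W|^2\ge e|W|^2$ for all hidden $W$. In particular, $e_\infty(\vartheta)=1$ if and only if every hidden matrix vanishes on $\mathcal E$.*

*Proof.* The map $W\mapsto h_{\vartheta W\vartheta}$ is $\sqrt2$ times an isometry onto $\mathcal H$, and $\operatorname{Cov}(h_{\vartheta W\vartheta},YY')=2W$. By (4), it sends the matrices vanishing on $\mathcal E$ onto $T^\perp$, and the hidden matrices onto $V^\perp$. The claim follows from

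$$1-e_\infty=\|P_{V^\perp}P_T\|^2=\|P_TP_{V^\perp}\|^2.\qquad∎$$

### 6.1. Proof of Theorem 3

Define $\xi_n\in\mathcal H$ by $\langle\xi_n,h\rangle=n^{-1/2}\sum_ih(y^{(i)})$. This is a standardized Wishart matrix of fixed size. It converges in total variation to a standard Gaussian vector $\xi$ of $\mathcal H$; see Bubeck et al. (2016), who prove this whenever $n/p^3\to\infty$.

Each factor $\check\Pi_{n,j}$ is the ordinary posterior of a correctly specified Gaussian linear regression. Its mass on the true support tends to one in probability, by the usual comparison of finitely many marginal likelihoods. A support that omits a neighbor has an exponentially small Bayes factor, and a strict superset has Bayes factor $O_P(n^{-1/2})$.

On the true support we use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It states that the posterior of the $\sqrt n$-scaled deviation from the true parameter is within $o_P(1)$, in total variation, of $\mathbf N(J^{-1}\Delta_n,J^{-1})$. Here $J=\ell_j^*\ell_j$ is the information and $\Delta_n=\ell_j^*\xi_n$ is the normalized score.

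Encode column $j$ of the $t$-th draw $\vartheta^{(t)}$ by $z_{jt}=\sqrt n\,\ell_j(\vartheta^{(t)}_{\cdot j}-\vartheta_{\cdot j})$. Columns with an incorrect support are left unchanged in a separate copy of the space, so the encoding is injective. Since $\ell_jJ^{-1}\ell_j^*=P_j$, we obtain

$$\big(\xi_n,(z_{jt})_{j,t}\big)\longrightarrow\big(\xi,(P_j(\xi+g_{jt}))_{j,t}\big)\quad\text{in total variation},\tag{6}$$

where the $g_{jt}$ are independent standard Gaussian vectors.

*Part 1.* In the limit (6), the conditional covariance of $\xi$ given the draws is $(I+NA)^{-1}=I-Q_N$. It remains to show that the minimum mean squared error for predicting $\langle h,\xi_n\rangle$ converges to its Gaussian counterpart.

For a target truncated to $[-R,R]$, we may restrict to predictors in $[-R,R]$. The minimum error then changes by at most $4R^2$ times the total variation distance. The square root of the minimum error is also 1-Lipschitz in the target, for the $L^2$ norm. Since $\langle h,\xi_n\rangle$ has bounded fourth moments, the effect of truncation vanishes uniformly in $n$ as $R\to\infty$. This proves part 1.

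*Part 2.* In these coordinates, $\bar\vartheta_N$ is asymptotically centered Gaussian with covariance $\Gamma_N$. For finite $N$ this follows from (6). For $N=\infty$ it follows from the expansion $P_j\xi_n+o_P(1)$ of the $j$-th maximum likelihood fit.

Identify a direction in the model with its score, so that the Cramér–Rao bound is the identity of $T$. By (1), the derivative of a rule is a linear map $\Lambda:\bigoplus_jV_j\to T$ such that $\Lambda Ph=h$ for $h\in T$. By the delta method, its efficiency is

$$1/\|\Lambda\Gamma_N\Lambda^*\|.\tag{7}$$

Apply (5) with $v=\Lambda^*h$, where $h$ is a unit minimizer in (2). The left side is one, so (7) is at most $e_N(\vartheta)$.

For attainment we use minimum distance weights (Hansen, 1982). Let $N<\infty$ and $J_N=P_TQ_N|_T$. This operator is invertible, because $P$ is injective on $T$ by (1). The map $\Lambda_\vartheta=J_N^{-1}P_TP^*\Gamma_N^{-1}$ satisfies $\Lambda_\vartheta Ph=h$ on $T$ and $\Lambda_\vartheta\Gamma_N\Lambda_\vartheta^*=J_N^{-1}$. Read as a map on matrices, it is smooth in $\vartheta$ and fixes symmetric directions. Hence

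$$\Psi_N(M)=\tilde M+\Lambda_{\tilde M}(M-\tilde M),\qquad \tilde M=(M+M')/2,$$

is a rule with derivative $\Lambda_\vartheta$ at each $\vartheta$. The last assertion follows from $\Gamma_\infty\preceq\Gamma_N$. ∎

### 6.2. Proof of Theorem 5

Let $\bar{\mathcal K}(G,\kappa)$ be defined like $\mathcal K(G,\kappa)$, but with zero entries allowed on edges.

**Lemma 11.** *We have $e(G,\kappa)=\min_{\bar{\mathcal K}(G,\kappa)}e_\infty$. This number is also the supremum over rules of the infimum on $\mathcal K(G,\kappa)$ of the efficiency of $\Psi(\bar\vartheta_\infty)$. If $H$ is an induced subgraph of $G$ with an edge, then $e(G,\kappa)\le e(H,\kappa)$.*

*Proof.* The set $\bar{\mathcal K}$ is compact. The subset $\mathcal K$ is dense in it, as one sees by shrinking a matrix slightly toward $I$ and then perturbing it. So $\inf_{\mathcal K}e_N=e_N(\vartheta_N)$ for a minimizer $\vartheta_N\in\bar{\mathcal K}$.

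Let $\vartheta$ be a limit point of these minimizers. For $M\le N$ we have $e_M(\vartheta_N)\le e_N(\vartheta_N)\le e(G,\kappa)$. Letting $N$ and then $M$ tend to infinity gives $e_\infty(\vartheta)\le e(G,\kappa)$. Since $e_N\le e_\infty$ everywhere, the first claim follows.

For a given rule and $N=\infty$, the expression (7) is continuous on $\bar{\mathcal K}$, and it is bounded there by $e_\infty$ by (5). The rules $\Psi_N$ give the reverse inequality in the second claim.

For the last claim, note that if $\vartheta=\vartheta_1\oplus\vartheta_2$, then the two diagonal blocks and the off-diagonal part of a matrix are mutually orthogonal for $[\cdot,\cdot]$. The projection $\pi$ acts on each of them separately. Extending $\vartheta_1\in\bar{\mathcal K}(H,\kappa)$ to $\vartheta_1\oplus I$ preserves the condition number. A hidden $W_1$ extends to the hidden matrix $W_1\oplus0$, with the same ratio $|\pi W|/|W|$. Now apply Lemma 10. ∎

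*Graphs with an induced $P_4$.* In Example 2 take $r=(\kappa-1)/(\kappa+1)$. The precision matrix, rescaled to unit diagonal, has condition number $\kappa$, and $1-r^2=\varphi(\kappa)$. By (3) and Lemma 11,

$$e(G,\kappa)\le\frac{2\varphi(\kappa)}{1+\varphi(\kappa)}.\tag{8}$$

This tends to zero as $\kappa\to\infty$.

*Lower bound for the other graphs.* A graph with at least two nodes and no induced $P_4$ is either the disjoint union or the join of two smaller such graphs (Seinsche, 1974). The join adds all edges between the two parts. We prove by induction, allowing edgeless graphs, that

$$|W|^2\le\nu(G)\,|\pi W|^2\quad\text{for all }\vartheta\in\mathcal M^+(G)\text{ and all hidden }W.\tag{9}$$

For a single node, $\pi W=W$ and $\nu=1$ in version K, while $W=0$ and $\nu=0$ in version U. In the induction step, a subscript $i$ refers to the part $G_i$ and the diagonal block $\vartheta_i$ of $\vartheta$.

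Suppose that $G$ is the disjoint union of $G_1$ and $G_2$. Then $\nu(G)=\max(\nu(G_1),\nu(G_2),1)$ and $\vartheta=\vartheta_1\oplus\vartheta_2$. The diagonal blocks of $W$ are hidden for $G_1$ and $G_2$, and $\pi$ fixes the off-diagonal part. These three pieces are orthogonal, so (9) follows.

Suppose that $G$ is the join of $G_1$ and $G_2$. Then $\nu(G)=\nu(G_1)+\nu(G_2)$. In version U this holds because a nonadjacent pair lies within one part. All positions between the parts belong to $\mathcal E$, so

$$\vartheta W=C_1\oplus C_2 .$$

The diagonal blocks of the symmetric matrix $\vartheta W\vartheta$ are $C_i\vartheta_i$. Hence $W_i=\vartheta_i^{-1}C_i$ is symmetric, and it is hidden for $(G_i,\vartheta_i)$. Although $W_i$ need not be a block of $W$, the norms add:

$$|W|^2=\operatorname{tr}C_1^2+\operatorname{tr}C_2^2=|W_1|_1^2+|W_2|_2^2.\tag{10}$$

Let $D$ be a symmetric matrix supported on the $i$-th diagonal block and vanishing on $\mathcal E$. Then

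$$[W,D]=\operatorname{tr}(C_i\vartheta_iD)=[W_i,D]_i,\qquad |D|=|D|_i .$$

Maximizing over such $D$ of norm at most one gives $|\pi_iW_i|_i\le|\pi W|$. By the induction hypothesis, $|W_i|_i^2\le\nu(G_i)|\pi W|^2$. Together with (10), this proves (9). Lemmas 10 and 11 now give $e(G)\ge1/\max(1,\nu(G))$.

*Matching upper bound.* Only $m=\nu(G)\ge2$ needs an argument. Let $E$ be an orthogonal projection of $\mathbb R^m$ with constant diagonal $t$, and set

$$R=\frac{I+(\kappa-1)E}{1+(\kappa-1)t},\qquad \mu=\frac{1+(\kappa^2-1)t}{(1+(\kappa-1)t)^2}.$$

The matrix $R$ has unit diagonal and condition number at most $\kappa$. All diagonal entries of $R^2$ equal $\mu$. The entrywise square $R\circ R$ is therefore positive definite with $(R\circ R)\mathbf 1=\mu\mathbf 1$.

In version K, on a clique of size $m$, take $\vartheta=R$ and $W=R^{-1}$. Then $W$ is hidden and $|W|^2=m$. The matrices vanishing on $\mathcal E$ are $D=\operatorname{diag}(d)$, for which $[W,D]=\mathbf 1'd$ and $|D|^2=d'(R\circ R)d$. Thus

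$$|\pi W|^2=\mathbf 1'(R\circ R)^{-1}\mathbf 1=m/\mu .$$

In version U, on $K_{m\times2}$, let $F$ be the $2\times2$ matrix that swaps the two coordinates. Take $\vartheta=R\otimes I_2$ and $W=R^{-1}\otimes F$. Then $\vartheta W=I\otimes F$, so $W$ is hidden. The matrices vanishing on $\mathcal E$ are $\operatorname{diag}(d)\otimes F$, and all the inner products above are doubled.

In both versions, Lemmas 10 and 11 yield

$$e(G,\kappa)\le1/\mu.\tag{11}$$

Take $E=\mathbf 1\mathbf 1'/m$ and let $\kappa\to\infty$. Then $\mu\to m$, which finishes the proof. ∎

### 6.3. Proof of Theorem 6

Let $h=h_B\in T$. We apply (5) to the estimating functions of score matching (Hyvärinen, 2005),

$$v_j=(\vartheta Y)_j(BY)_j-B_{jj}\in V_j.$$

Their sum is $\mathcal Lh$, where $\mathcal Lh_B=h_{(\vartheta B+B\vartheta)/2}$. Let $\lambda_a$ denote the eigenvalues of $\vartheta$. Working in its eigenbasis shows that $\mathcal L$ is self-adjoint on $\mathcal H$, with eigenvalues $(\lambda_a+\lambda_b)/2$. These have ratio at most $\kappa$. They are at least $1/\kappa$, because $\vartheta$ has unit diagonal.

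The Kantorovich inequality, used as in the theory of least squares efficiency (Bloomfield and Watson, 1975), gives

$$\varphi(\kappa)\,\|h\|^2\|\mathcal Lh\|^2\le\langle h,\mathcal Lh\rangle^2.$$

The variance of a product of two centered jointly Gaussian variables is at most twice the product of their variances. Hence

$$\sum_j\|v_j\|^2\le2\operatorname{tr}(B\Sigma B)=\langle h,\mathcal Lh\rangle .$$

Since $\langle Ph,v\rangle=\langle h,\mathcal Lh\rangle$, inequality (5) yields

$$\frac{\|h\|^2}{\langle h,Q_Nh\rangle}\le\frac{\|h\|^2\|\mathcal Lh\|^2}{\langle h,\mathcal Lh\rangle^2}+\frac{\|h\|^2}{N\langle h,\mathcal Lh\rangle}\le\frac1{\varphi(\kappa)}+\frac\kappa N .$$

This is the first claim, and it implies $e(G,\kappa)\ge\varphi(\kappa)$.

By the Schur–Horn theorem, a projection of $\mathbb R^m$ with constant diagonal $t=k/m$ exists for every $1\le k<m$. Apply (11) to the complete graph or to $K_{m\times2}$, and let $k/m\to1/(1+\kappa)$. Then $\mu\to1/\varphi(\kappa)$, so $\inf_Ge(G,\kappa)=\varphi(\kappa)$. The remaining bound is (8). ∎

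### 6.4. Proof of Theorem 8

In version K, the matrix $\Sigma$ is hidden. If it vanished on all edges, then $\vartheta_{jj}\Sigma_{jj}=(\vartheta\Sigma)_{jj}=1$ for all $j$. Each variable would then be independent of the others, which is impossible since $\vartheta$ has a nonzero edge. Lemma 10 gives $\mathsf d(\vartheta)\ge1$. We now work in version U.

*Part 1.* Call a graph *good* if, for almost every $\vartheta$, all hidden matrices vanish on $\mathcal E$. A single node is good, and disjoint unions of good graphs are good. It suffices to show that the join of a good graph $G_1$ with any graph $G_2$ having no more nodes than $G_1$ is good.

Keep the notation of (10), and let $Z$ be the upper right block of $\vartheta$. Symmetry of $\vartheta W\vartheta$ gives $C_2Z'=Z'C_1'$. With $M=Z'\vartheta_1^{-1}Z$, it follows that $C_2M=Z'W_1Z$. So $C_2$ solves the linear system

$$\operatorname{diag}C_2=0,\qquad C_2\vartheta_2\text{ is symmetric},\qquad C_2M\text{ is symmetric}.$$

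Suppose that $\vartheta_1=I$, $\vartheta_2=I$, and $Z$ has orthogonal columns of distinct small norms. Then $C_2$ is symmetric and commutes with a diagonal matrix with distinct entries. Hence it is diagonal, and so it is zero. The coefficients of the system are rational in $\vartheta$, so the system forces $C_2=0$ for almost every $\vartheta$.

In that case the columns of $W$ indexed by $G_2$ vanish. By symmetry, $W=W_1\oplus0$. Since $G_1$ is good, so is the join.

*Part 2.* Call $k-j$ the offset of position $(j,k)$. For a hidden $W$, write $\vartheta W=U+L'$, where $U$ and $L$ are supported on offsets greater than $q$. Then $U\vartheta$ is strictly upper triangular and $L'\vartheta$ is strictly lower triangular. Their sum is symmetric, so $U\vartheta=\vartheta L$. Setting $X=\vartheta^{-1}U$, we get

$$\vartheta X=U,\qquad X\vartheta=L,\qquad W=X+X'.$$

It suffices to show that $X$ is supported on offsets greater than $2q$.

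Suppose that $U$ and $L$ are supported on offsets at least $m$, where $m>q$. The entry $(i,i+m-q)$ of $U\vartheta=\vartheta L$ reads

$$U_{i,i+m}\,\vartheta_{i+m,i+m-q}=\vartheta_{i,i-q}\,L_{i-q,i+m-q},$$

where terms with an index out of range are zero. Define $X_m$, supported on offset $m+q$, by

$$(X_m)_{i-q,i+m}=U_{i,i+m}/\vartheta_{i,i-q},\qquad q<i\le p-m.$$

The preceding identity shows that $\vartheta X_m$ and $X_m\vartheta$ agree with $U$ and $L$ on offset $m$. They vanish on smaller offsets. Replacing $X$ by $X-X_m$ thus replaces $m$ by $m+1$. After finitely many steps $\vartheta X=0$. The original $X$ is therefore a sum of matrices $X_m$ with $m>q$, as required.

*Part 3.* Rescale to unit diagonal. By (4), the elements of $V$ are the centered forms $Y'L\vartheta Y$, where $L$ is supported on $\mathcal E$. Such a form belongs to $T$ exactly when $L\vartheta+\vartheta L'$ is supported on $\mathcal E$. Write $L_{jj}=d_j$, and $L_{kj}=a_{kj}\vartheta_{kj}$ on edges.

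Two neighbors of a node $j$ are nonadjacent and have no other common neighbor. The condition for membership in $T$ is therefore

$$a_{kj}+a_{lj}=0\quad\text{for all distinct neighbors }k,l\text{ of }j.\tag{12}$$

This leaves one free parameter among the $a_{kj}$ when $j$ has degree one or two, and none otherwise. Counting the $d_j$ as well, the solution space has dimension $2p-b$.

Since there are no triangles, a solution gives the zero form exactly when

$$d_j+d_k+a_{jk}+a_{kj}=0\ \text{ on each edge},\qquad d_k+\sum_{j\sim k}a_{kj}\vartheta_{kj}^2=0\ \text{ at each node}.\tag{13}$$

Let $z$ be the dimension of the solution space of (12)–(13). As $\dim T=p+|E(G)|$, we obtain

$$\mathsf d(\vartheta)=c+b-1+z.\tag{14}$$

The system (12)–(13) is polynomial in $\vartheta$. At $\vartheta=I$ it reduces to $d=0$, $a_{jk}=-a_{kj}$, and (12). By connectedness, any one $a_{kj}$ then determines all the others, and all vanish if $b\ge1$. The generic rank is at least the rank at this point. Hence, for almost every $\vartheta$, we have $z=0$ if $b\ge1$, and $z\le1$ if $b=0$.

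It remains to prove that $z\ge1$ for every $\vartheta$ when $b=0$. For a path, this follows from (14) because $\mathsf d\ge0$.

For a cycle, label the nodes modulo $p$. Put $u_j=a_{j+1,j}=-a_{j-1,j}$ and $w_j=\vartheta_{j,j+1}^2$. The node equations in (13) read $d=Mu$, where

$$(Mu)_k=w_ku_{k+1}-w_{k-1}u_{k-1}.$$

The matrix $M$ is skew-symmetric. With the shift $(Su)_j=u_{j+1}$, the edge equations become $(I+M)u=S(I-M)u$. They have a nonzero solution if the matrix

$$O=S^{-1}(I+M)(I-M)^{-1}$$

has eigenvalue one. This matrix is orthogonal with determinant $(-1)^{p-1}$, so

$$\det(O-I)=\det O\,\det(I-O')=-\det(O-I).$$

Thus $\det(O-I)=0$ and $z\ge1$. ∎
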